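# CERTIFYING ADVICE MUST TEACH A WHOLE NUMBER OF DIMENSIONS AND NEED TEACH NOTHING MORE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evidence that certifies external advice also trains the fallback that the advice is meant to beat. We determine how much a certificate must teach. In a linear or logistic model with $d$ parameters, a certifier makes $T$ adaptive queries and must reject every harmful world at level $\alpha$. The fallback sees all queries and labels and may use any learning rule. For exact advice, the answer is governed by the integer $r=\lceil 2\log(1/\alpha)/\log T\rceil$. As $\alpha\to0$, every valid certificate discloses either a near-optimal action or $r$ linear equations satisfied by the advice. Conversely, the certifier can choose those equations and disclose nothing else. Away from the jumps of $r$, this gives the exact limiting probability that advice is certified and still useful, for every Lipschitz decision problem. The limit is zero below $T=\alpha^{-2/(d-1)}$ and a staircase above it. For binary decisions, the first step already preserves the advice's full advantage. We also treat inexact advice, obtain the finite-confidence sample complexity with dimension-free constants, and find the optimal order for every finite or semialgebraic query set.

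**Table 1: Optimal success is a staircase in the evidence horizon.** Exact advice is uniform on the unit sphere of $\mathbb R^4$, and $T=\alpha^{-\beta}$. Success requires certification while the best fallback remains at distance at least $0.6$ from the truth. Entries are limits as $\alpha\to0$ (Corollary 2).

| Horizon exponent | $\beta<2/3$ | $2/3<\beta<1$ | $1<\beta<2$ | $\beta>2$ |
|---|---|---|---|---|
| Dimensions left hidden | 0 | 1 | 2 | 3 |
| Optimal success | **0** | **0.5** | **0.795** | **0.9** |

## 1 INTRODUCTION

Anonymous (2026) identified a conflict in the use of external advice. Advice must be *certified* before deployment. It must also remain *actionable*, which means better than a fallback trained on the same evidence. That paper bounds the probability of both events by the chance of a rare excursion of the learner. It solves a scalar model, where success has order $\alpha$, and a two-query model, where the limit is a first-passage probability. Both models have one harmful world, a fixed certificate, and a fixed learner. The paper leaves open the rate-level analysis of when certification can finish first.

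The conflict could come from those particular choices, or it could be inherent in certification. To separate the two, we optimize the queries and the certificate, require validity against all harmful worlds, and let the fallback respond optimally. The question becomes:

*How much must a level-$\alpha$ certificate teach the best fallback?*

There is a simple way to teach little. Draw a random line through the advice, and query only directions orthogonal to it. The labels say nothing about position along the line. A fixed harmful world escapes detection only if the line passes within about $T^{-1/2}$ of it, which has probability about $T^{-(d-1)/2}$. Replacing the line by a subspace of codimension $r$ gives level about $T^{-r/2}$.

We show that no protocol does better, even if it adapts its queries to the advice and the labels. A single decoder extracts a good action or a subspace of that codimension from the transcript of any valid certificate. We also show that the certifier can approximate any scheme for disclosing such a subspace. The sequential problem therefore reduces exactly to a static problem of information design.

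This reduction has three consequences.

- Once the horizon is a large enough power of $1/\alpha$, a decision with at most $d$ actions can be certified while the best fallback gains nothing.
- In estimation, the unavoidable loss of advantage *decreases* as $1/T$.
- With finitely many query directions, success has order $\alpha$ however long the horizon is.

**Paper organization.** Section 3 states the objective. Section 4 gives the disclosure theorem, the matching certificates, and the exact limit. Section 5 gives finite-confidence bounds in every dimension. Section 6 treats restricted query sets, and Section 7 describes what remains open. The appendices contain all proofs.

## 2 CLOSEST RELATED WORK

**Certification while the value erodes.** The certified-and-actionable objective is due to Anonymous (2026). Its economic ancestor is the observation of Arrow (1962) that demonstrating the value of information gives it away. Lyu & Xu (2026) certify a strategy against an opponent that adapts after each game, and show that the cost is inversely proportional to the error tolerance. Their obstacle is a change after the last observation. Our world is fixed, and the obstacle is what the transcript reveals about it.

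**Testing without disclosure.** Zero-knowledge proofs separate verification from learning (Goldwasser et al., 1989). In private sequential learning, the observer sees the queries but not the responses (Tsitsiklis et al., 2018). In covert learning, it sees both but is computationally bounded (Canetti & Karchmer, 2021). Ostrovskii et al. (2020) obtain non-disclosure in model discrimination from the gap between testing and estimation. Our observer sees the whole transcript, has unlimited computation, and may receive far more samples than estimation requires. To our knowledge, the optimal disclosure in this setting was not known.

**Information design.** Our limit is a constrained Bayesian persuasion value (Kamenica & Gentzkow, 2011). Malamud & Schrimpf (2021) study persuasion problems in which dimension reduction is optimal. Here statistical validity forces the dimension.

**Tools.** Our tests use the random-fingerprint idea of Freivalds (1977). Lemma 1 is an instance of the mixture method for testing lower bounds (Ingster & Suslina, 2003). Proposition 1 selects among public candidates as in minimal random coding (Havasi et al., 2019). Lemma 3 uses conformal decomposition into elementary vectors (Rockafellar, 1969).

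## 3 CERTIFIED-AND-ACTIONABLE SUCCESS AGAINST EVERY FALLBACK

Let $d\ge2$, and let $B$ be the closed unit ball of $\mathbb R^d$. In world $\theta\in\mathbb R^d$, a query $x\in\mathcal X\subseteq B$ returns a fresh label with law
$$\exp\{y\langle x,\theta\rangle-\psi(\langle x,\theta\rangle)\}\,P_0(dy).$$
Here $P_0$ is a probability measure with cumulant function $\psi$. We assume $\psi''\le1$ on $\mathbb R$ and $\psi''\ge\kappa>0$ on $[-2,2]$. Unit-variance Gaussian regression and logistic regression both qualify. Until Section 6, $\mathcal X=B$.

An action $u$ has regret $g(u,\theta)\ge0$, which is measurable and 1-Lipschitz in $\theta$. *Estimation* is the case $g(u,\theta)=|u-\theta|$ with $u\in\mathbb R^d$.

Advice is a parameter $a$ drawn from a law $\nu$ on $B$. It recommends a measurably chosen action $u_a$ with $g(u_a,a)=0$. The beneficial world is $\theta=a+\xi$, where $\xi$ is independent and uniform on $\eta B$. Exact advice has $\eta=0$. Fix $\varepsilon\in(0,1]$, and call $\theta$ *harmful* for $a$ if $g(u_a,\theta)\ge\varepsilon$.

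A *protocol* sees $a$, may randomize privately, and makes at most $T$ adaptive queries. It then announces a verdict. Let $C$ be the event that it certifies. The protocol is *valid* if
$$P_{a,\theta}(C)\le\alpha\qquad\text{for all }a\in B\text{ and all }\theta\text{ harmful for }a.\tag{1}$$

The transcript $H$ contains the queries, the labels, and the verdict. A *fallback* is any measurable rule $\hat u(H)$. It may depend on $\nu$ and on the protocol. The advice's gain is $\Delta=g(\hat u,\theta)-g(u_a,\theta)$. In the beneficial world,
$$g(\hat u,a)-2\eta\le\Delta\le g(\hat u,a)+\eta.\tag{2}$$
For a margin $m>\varepsilon$, define
$$P^\star_{\alpha,T}=\sup_{\text{valid protocols}}\ \inf_{\text{fallbacks}}\ P(C,\ \Delta\ge m),\tag{3}$$
where $a\sim\nu$ and the world is beneficial. The horizon and the advice error enter our bounds through the *resolution*
$$\rho=\eta+d/\sqrt T.$$

## 4 DISCLOSURE DIMENSION DETERMINES HIGH-CONFIDENCE SUCCESS

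A *$k$-flat* is a $k$-dimensional affine subspace. We first show that a certificate must disclose a flat. We then construct certificates that disclose only a flat.

### 4.1 EVERY CERTIFICATE DISCLOSES A GOOD ACTION OR A FLAT

Let $P_a$ be the beneficial law of the transcript given $a$. Define the likelihood and its smoothed version by
$$L(\theta)=\exp\sum_t\{Y_t\langle x_t,\theta\rangle-\psi(\langle x_t,\theta\rangle)\},\qquad f(z)=\mathbb E_\xi L(z+\xi).$$
Both can be computed from the transcript. Certification is unlikely when many harmful worlds fit as well as the advice.

**Lemma 1 (Counting rivals).** *Fix a valid protocol and $a\in B$. Let $Z$ be compact, with every point of $Z+\rho B$ harmful for $a$. Suppose that on an event $E$, the set $Z$ contains $n$ points at mutual distance at least $2\rho$, each with $f(z)\ge f(a)/\Lambda$. Then*
$$P_a(C\cap E)\le4^d\Lambda\alpha\,\frac{\operatorname{vol}(Z+\rho B)}{n\operatorname{vol}(\rho B)}.$$

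**Theorem 1 (Forced disclosure).** *Let $0\le k<d$ and $\rho\le\gamma\le1$. There is a decoder that maps each transcript to an action $u$ or a $k$-flat $F$, with the following property. Call its output correct if $g(u,a)<\varepsilon+3\gamma$ or $\operatorname{dist}(a,F)<2\gamma$, respectively. For every valid protocol and every $a\in B$,*
$$P_a(C,\ \text{output incorrect})\le8^d(4d/\gamma^2)^{k+1}\,\alpha\rho^{-(d-k-1)}.\tag{4}$$
*The decoder depends on neither the protocol nor $\nu$.*

The worlds that fit at least as well as the advice form a convex set. If this set contains a clearly harmful point and is thick in $k+1$ directions, it contains on the order of $\rho^{-(k+1)}$ rivals. Lemma 1 makes this unlikely. The decoder does not know the set, because it does not know $a$. It can still succeed because the candidate sets are nested. Appendix A gives the proofs.

### 4.2 BLIND TESTS DISCLOSE NOTHING ELSE

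**Definition 1 (Blind test).** Draw a linear subspace $S$ of codimension $r\ge1$ from a law that may depend on $a$. As a function of $S$, choose queries $x_1,\dots,x_r$ orthogonal to $S$. Ask each one $\lfloor T/r\rfloor$ times, and let $\bar Y$ be the vector of label means. Put $\mu(\theta)=(\psi'(\langle x_i,\theta\rangle))_{i\le r}$. For a parameter $b\ge3$, certify if $|\bar Y-\mu(a)|\le(b+1)\rho$.

**Lemma 2 (Blind-test guarantees).** *Let $\rho\le1$. Suppose that $\sum_i\langle x_i,w\rangle^2\ge\chi^2\operatorname{dist}(w,S)^2$ for all $w$, where $0<\chi\le1$. Suppose also that the queries are orthonormal or that $\eta=0$.*

1. *Given $(a,S)$, the test certifies in the beneficial world with probability at least $1-e^{-db^2/16}$.*
2. *In the beneficial world, the transcript is independent of $a$ given the flat $a+S$.*
3. *Let $\theta$ be harmful, $v=(\theta-a)/|\theta-a|$, and $D=\kappa\chi\varepsilon\operatorname{dist}(v,S)/\rho$. If $D\ge2b+2$, then $P_{a,\theta}(C\mid S)\le e^{-dD^2/64}$.*
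4. *Let $0\le s\le d$. If $P(\operatorname{dist}(v,S)\le h\mid a)\le Mh^s$ for all unit $v$ and all $h\ge\rho$, then the test has level at most*
$$2M\left(\frac{(2b+2)\rho}{\kappa\chi\varepsilon}\right)^{s}.\tag{5}$$

A test of level $\alpha'>\alpha$ can be *thinned* by keeping its certification with probability $\alpha/\alpha'$. This makes it valid and multiplies its success guarantee by $\alpha/\alpha'$.

### 4.3 THE EXACT HIGH-CONFIDENCE LIMIT

**Definition 2 (Disclosure value).** A *$k$-disclosure* is a joint law of $a\sim\nu$ and a $k$-flat $F$ containing $a$. Define
$$W_k(m)=\sup_{k\text{-disclosures}}\ \inf_{\hat u}\ P\big(g(\hat u(F),a)\ge m\big).$$

This static problem involves no labels, horizon, or confidence level. We have $W_0=0$. Each $W_k$ is nonincreasing, so it is continuous at all but countably many margins.

**Theorem 2 (Exact disclosure law).** *Fix $d,\psi,g,\nu,\varepsilon,m$ and $r\in\{1,\dots,d\}$. Let $(\alpha,T,\eta)$ vary so that $\alpha\to0$ and $\rho\to0$.*

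*(a) If $\alpha\rho^{-(r-1)}\to0$, then $\limsup P^\star_{\alpha,T}\le W_{d-r}(m-)$.*

*(b) If $\alpha\rho^{-r}\to\infty$ and $\nu$ has a Lebesgue density, then $\liminf P^\star_{\alpha,T}\ge W_{d-r}(m+)$.*

*In particular, if $\nu$ has a density and $W_{d-r}$ is continuous at $m$, then*
$$\boxed{\ \rho^{r}\ll\alpha\ll\rho^{r-1}\quad\Longrightarrow\quad P^\star_{\alpha,T}\longrightarrow W_{d-r}(m).\ }\tag{6}$$

This is our main result. For exact advice and $T=\alpha^{-\beta}$, the condition in equation 6 reads $r-1<2/\beta<r$. Extra evidence within a step has no limiting value. Crossing a step hides one more dimension. When $\alpha\ll\rho^{d-1}$, success vanishes for every decision problem.

Anonymous (2026) requires a certificate to be valid under *every* query policy, which is stronger than equation 1. The limit is the same under that requirement.

**Proposition 1 (Policy-uniform certificates).** *The bound in Theorem 2(b) can be attained with a verdict that is a fixed function of the advice, queries, and labels, and that has level $\alpha$ under every query policy.*

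Appendix A proves Theorem 2(a). Appendix B proves Lemma 2, Theorem 2(b), and Proposition 1.

### 4.4 TWO EXPLICIT REALIZATIONS

Both corollaries take limits as in Theorem 2.

**Corollary 1 (Certification without erosion).** *Suppose there are $\ell$ actions, with $2\le\ell\le d$. Let $\nu$ have a density, with $\nu\{g(u,\cdot)=m\}=0$ for each action $u$. If $\alpha\gg\rho^{d-\ell+1}$, then*
$$P^\star_{\alpha,T}\to\min_u\nu\{g(u,\cdot)\ge m\}.$$

The right side is the failure probability of the best fallback that sees no evidence. Binary decisions therefore have an all-or-nothing transition at $\alpha\asymp\rho^{d-1}$. On one side, certified advice is useless. On the other, the transcript is useless to the fallback.

**Corollary 2 (A staircase for estimation).** *Consider estimation with $\nu$ uniform on the unit sphere and $\varepsilon<m<1$. Let $1\le r<d$, $k=d-r$, and $\rho^r\ll\alpha\ll\rho^{r-1}$. Then*
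$$P^\star_{\alpha,T}\to p_k(m):=P\big(\omega_1\le\sqrt{1-m^2}\big),$$
*where $\omega$ is a uniform unit vector in $\mathbb R^k$.*

The first three values are $1/2$, $1-\arcsin(m)/\pi$, and $(1+\sqrt{1-m^2})/2$. Table 1 evaluates them. Appendix C proves both corollaries.

## 5 THE FINITE-CONFIDENCE PRICE OF PRESERVATION

Section 4 fixes the dimension. We now give bounds in which every parameter is explicit. Consider the model of Corollary 2. A fallback that outputs the prior mean is at distance one from the advice. The margin $m=1-\delta$ allows a fraction $\delta$ of this advantage to erode.

**Theorem 3 (Finite-confidence law).** *Let $m=1-\delta$, with $0<\delta\le1/16$, $\varepsilon\le1/4$, $\eta\le\delta/4$, and $\rho\le\varepsilon\sqrt\delta$. For all $d\ge2$ and $\alpha\in(0,1)$,*
$$\frac13\min\left\{1,\ \alpha\Big(\frac{\kappa\varepsilon\sqrt\delta}{23\rho}\Big)^{d-1}\right\}\le P^\star_{\alpha,T}\le\alpha\Big(\frac{1088\,\varepsilon\sqrt\delta}{\rho}\Big)^{d-1}.\tag{7}$$
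*For $\eta=0$ and $\alpha\le e^{-8d}$, the least horizon with $P^\star_{\alpha,T}\ge1/3$ is*
$$T^\star\asymp\frac{d^2}{\varepsilon^2\delta}\,\alpha^{-2/(d-1)},\tag{8}$$
*with constants depending only on $\kappa$.*

For fixed $d$ and $\varepsilon$, certifying exact advice takes only $O(\log(1/\alpha))$ queries. Preserving it makes the cost polynomial in $1/\alpha$. Solving equation 8 for $\delta$ shows that the unavoidable erosion falls as $1/T$.

Equation 7 also gives the accuracy that advice needs. Even with an unlimited horizon, constant success requires $\eta\lesssim\varepsilon\sqrt\delta\,\alpha^{1/(d-1)}$. For exact advice, the upper bound holds already against norm-constrained maximum likelihood. Appendix C gives the proof.

## 6 QUERY GEOMETRY SETS THE VALUE OF MORE EVIDENCE

Let the Borel query set $\mathcal X\subseteq B$ span $\mathbb R^d$. A unit vector is a *blind direction* if it is orthogonal to $d-1$ linearly independent queries. Write $V$ for the set of blind directions. Then $N=|V|/2$, possibly infinite, is the number of hyperplanes spanned by queries.

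**Lemma 3 (Blind ascent).** *Let $\hat\theta$ maximize $\log L(\theta)-\lambda|\theta|^2/2$, where $\lambda>0$. For every transcript and every $a\in B$, some $v\in V$ satisfies*
$$L(a+\tau v)\ge e^{-\lambda\tau}L(a)\qquad\text{for }0\le\tau\le|\hat\theta-a|/d.$$

Whenever the ridge learner is far from the advice, a rival lies along a blind direction. This holds for every transcript, so adaptive querying cannot avoid it.

**Theorem 4 (Restricted queries).** *Consider estimation with $\eta=0$, $\nu$ uniform on $B$, and $2d\varepsilon\le m\le1/(4\sqrt d)$.*

*(a) For every $\alpha\in(0,1)$,*
$$(1-2m\sqrt d)\min\{1,N\alpha\}\le\sup_TP^\star_{\alpha,T}\le\min\{1,2N\alpha\}.$$
*Moreover, $N$ is finite exactly when $\mathcal X$ lies on finitely many lines through the origin.*

*(b) If $\mathcal X$ is semialgebraic and $s=\dim V$, then*
$$P^\star_{\alpha,T}\asymp\min\{1,\ \alpha T^{s/2}\},$$
*with constants independent of $\alpha$ and $T$.*

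**Table 2: Optimal success under Theorem 4.** The first two rows take the supremum over $T$.

| Queries | Blind directions | Order of success, capped at one |
|---|---|---|
| Two independent queries in $\mathbb R^2$ | $N=2$ | $\alpha$ |
| All pairwise comparisons of $d+1$ items | $N=2^d-1$ | $2^d\alpha$ |
| Unit balls of complementary coordinate blocks of sizes $d_1\ge d_2$ | $s=d_1-1$ | $\alpha T^{(d_1-1)/2}$ |
| Polynomial regression of degree $d-1$ on an interval | $s=d-1$ | $\alpha T^{(d-1)/2}$ |

The first row is the two-query geometry of Anonymous (2026). That paper obtains a positive limit for a binary decision with one harmful world. For estimation with all harmful worlds, no finite query set has a positive limit. Appendix D gives the proofs.

## 7 DISCUSSION

At high confidence, the unavoidable cost of certification is a number of linear equations. The level and the resolution determine that number. The certifier chooses the equations, and it can use extra evidence to make them less useful to the fallback.

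Several cases remain open. We do not determine the exact limit at a jump, where $\alpha\rho^{-r}$ tends to a positive constant. Equation 8 covers only $\alpha\le e^{-8d}$, and Theorem 4 assumes a factor $2d$ between the margin and the tolerance. We do not treat margins $m\le\varepsilon$. Theorem 1 also relies on log-concavity. Without it, the worlds that fit the data need not resemble a flat.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been checked by a human or a proof assistant.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. The tables evaluate the stated formulas, and the appendices prove every result.

## A PROOFS OF FORCED DISCLOSURE

The query, stopping, and verdict kernels do not depend on $\theta$. Relative to $P_{a,0}$, the transcript therefore has density $L(\theta)$ under $P_{a,\theta}$ and density $f(a)$ under $P_a$.

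The function $L$ is positive, smooth, and log-concave. So is $f$, because a convolution of log-concave functions is log-concave (Prékopa, 1973).

### A.1 COUNTING RIVALS

*Proof of Lemma 1.* Fix a transcript. Let $\zeta$ be uniform on $(d/\sqrt T)B$ and independent of $\xi$. Since $\psi''\le1$,
$$\log L(\theta+\zeta)\ge\log L(\theta)+\langle\nabla\log L(\theta),\zeta\rangle-\tfrac12\sum_t\langle x_t,\zeta\rangle^2.$$
We have $\mathbb E\zeta=0$ and $\mathbb E\langle x_t,\zeta\rangle^2\le d^2/(T(d+2))\le d/T$. Jensen's inequality gives
$$\mathbb EL(z+\xi+\zeta)\ge e^{-d/2}f(z).$$

The sum $\xi+\zeta$ lies in $\rho B$. One summand is uniform on a ball of radius at least $\rho/2$, so the sum has density at most $2^d/\operatorname{vol}(\rho B)$. Since $2\sqrt e<4$,
$$\int_{z+\rho B}L(\theta)\,d\theta\ge4^{-d}\operatorname{vol}(\rho B)f(z).$$

On $E$, the $n$ balls around the rivals have disjoint interiors. Integrating equation 1 over $Z+\rho B$ gives
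$$\alpha\operatorname{vol}(Z+\rho B)\ge\mathbb E_{a,0}\Big[\mathbf 1_{C\cap E}\int_{Z+\rho B}L\Big]\ge\frac{n\operatorname{vol}(\rho B)}{4^d\Lambda}P_a(C\cap E).\qquad\square$$

### A.2 THE DECODER

*Proof of Theorem 1.* On $B$, the functions $\min\{g(u,\cdot),5\}$ are uniformly bounded and 1-Lipschitz. So are the functions $\min\{\operatorname{dist}(\cdot,F),5\}$, where $F$ ranges over $k$-flats. By Arzelà–Ascoli, each family contains a finite $\gamma/2$-net in the supremum norm. List the corresponding actions and flats, and give them the relatively open regions
$$O_u=\{z\in B:g(u,z)<\varepsilon+3\gamma\},\qquad O_F=\{z\in B:\operatorname{dist}(z,F)<2\gamma\}.$$
The decoder outputs the first listed item that minimizes $\max_{B\setminus O}f$, with $\max\emptyset=0$. Its output is correct exactly when its region contains $a$.

The set $K=\{z\in B:f(z)\ge f(a)\}$ is convex. If some listed region $O$ contains $K$, compactness gives $\max_{B\setminus O}f<f(a)$. The selected region then satisfies the same inequality, so it contains $a$.

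Suppose the output is incorrect. Then no listed region contains $K$. The net property has two consequences:

- Some $z_0\in K$ has $g(u_a,z_0)>\varepsilon+2\gamma$.
- For every $k$-flat, some point of $K$ is more than $\gamma$ away from it.

We can therefore choose $z_1,\dots,z_{k+1}\in K$ successively, with $z_j$ more than $\gamma$ away from the affine hull of $z_0,\dots,z_{j-1}$. Consider the points
$$z_0+\sum_{j=1}^{k+1}t_j(z_j-z_0),\qquad t_j\in\frac{2\rho}{\gamma}\mathbb Z\cap\Big[0,\frac{\gamma}{2d}\Big].$$
There are at least $(\gamma^2/(4d\rho))^{k+1}$ of them. Since $\sum_jt_j\le\gamma/2$, they lie in $K$ and within $\gamma$ of $z_0$.

Any two of these points are at least $2\rho$ apart. To see this, let $j$ be the last index at which their coefficients differ. Project their difference orthogonally to the span of $z_1-z_0,\dots,z_{j-1}-z_0$. The projection has length at least $(2\rho/\gamma)\gamma$.

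All the points lie in the nonrandom compact set $Z=\{z\in B:g(u_a,z)\ge\varepsilon+\gamma\}$. The set $Z+\rho B$ is harmful and is contained in $2B$. Lemma 1 with $\Lambda=1$ gives equation 4. $\square$

### A.3 FROM APPROXIMATE FLATS TO THE LIMIT

*Proof of Theorem 2(a).* Put $k=d-r$. Pass to a sequence, indexed by $n$, that attains the limit superior. Choose valid protocols within $o(1)$ of the optimum. Choose $\gamma_n\ge\rho_n$ tending to zero so slowly that the right side of equation 4 tends to zero.

Let $F_n$ be the decoder's output when that output is a correct flat. Otherwise, let $F_n$ be the translate through $a$ of a fixed $k$-dimensional subspace. The $k$-flats meeting $3B$ form a compact metric space. Along a subsequence, the law of $(a,F_n)$ converges weakly to a law $\pi$. Since $\operatorname{dist}(a,F_n)\le2\gamma_n$, the law $\pi$ is a $k$-disclosure.

Fix $0<m'<m''<m$ and $\sigma>0$. Under $\pi$, some rule of $F$ has regret at least $m'$ with probability at most $W_k(m')+\sigma$. We modify this rule twice.

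First, round its actions using a finite $(m''-m')$-net of the functions $\min\{g(u,\cdot),m\}$ on $B$. The rule now takes finitely many values.

Second, change the rule on a set of probability at most $\sigma$ so that its level sets have null boundaries. This is possible because sets with null boundary form an algebra that generates the Borel sets.

The resulting rule $\tilde u$ satisfies
$$\pi\{g(\tilde u(F),a)\ge m''\}\le W_k(m')+2\sigma.$$
This event differs from its closure by a $\pi$-null set. The portmanteau theorem gives
$$\limsup_nP\big(g(\tilde u(F_n),a)\ge m''\big)\le W_k(m')+2\sigma.$$

Now let the fallback run the decoder. It uses a decoded action directly, and it applies $\tilde u$, extended arbitrarily, to a decoded flat. For large $n$, we have $m-\eta_n\ge\max\{m'',\varepsilon+3\gamma_n\}$. By equation 2, success then requires either certification with an incorrect output or $g(\tilde u(F_n),a)\ge m''$. The first event has vanishing probability. Let $\sigma\downarrow0$ and $m'\uparrow m$. $\square$

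## B PROOFS OF ACHIEVABILITY

### B.1 BLIND TESTS

*Proof of Lemma 2.* Let $n=\lfloor T/r\rfloor$. Since $\rho\le1$, we have $T\ge d^2$. Hence $n\ge T/(2d)$ and $n\rho^2\ge d/2$.

The bound $\psi''\le1$ makes centered labels 1-sub-Gaussian. Given $S$ and $\theta$, it follows that $\mathbb E\exp(n|\bar Y-\mu(\theta)|^2/4)\le2^{r/2}$. For $t\ge3$, Markov's inequality gives
$$P(|\bar Y-\mu(\theta)|\ge t\rho)\le2^{d/2}e^{-dt^2/8}\le e^{-dt^2/16}.\tag{9}$$

In the beneficial world, $|\mu(\theta)-\mu(a)|\le\eta\le\rho$. Taking $t=b$ proves part 1.

The queries and the numbers $\langle x_i,a\rangle$ are functions of $a+S$. The labels and the verdict depend on $a$ only through these numbers, and $\xi$ is independent of $(a,S)$. This proves part 2. Neither part uses $a\in B$.

A harmful world has $|\theta-a|\ge\varepsilon$. Since $|\langle x_i,a\rangle|\le1$,
$$|\mu_i(\theta)-\mu_i(a)|\ge\kappa\min\{1,|\langle x_i,\theta-a\rangle|\}.$$
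Therefore
$$|\mu(\theta)-\mu(a)|\ge\kappa\min\{1,\chi\operatorname{dist}(\theta-a,S)\}\ge D\rho.$$
If $D\ge2b+2$, certification forces $|\bar Y-\mu(\theta)|\ge D\rho/2$. Equation 9 proves part 3.

For part 4, put $D_0=2b+2\ge8$. Split according to whether $D<D_0$ or $2^jD_0\le D<2^{j+1}D_0$ for some $j\ge0$. The level is at most
$$M\Big(\frac{D_0\rho}{\kappa\chi\varepsilon}\Big)^s\Big[1+\sum_{j\ge0}\big(2^{j+1}e^{-4^j}\big)^d\Big].$$
The sum is less than one. $\square$

Call a random subspace *uniform* if its law is rotation invariant. If $S$ is uniform of dimension $k=d-r\ge1$, then $\operatorname{dist}(v,S)^2$ has the $\mathrm{Beta}(r/2,k/2)$ law. Thus $P(\operatorname{dist}(v,S)\le h)=O(h^r)$. With orthonormal queries, any law of $S$ with bounded density relative to the uniform law gives level $O(\rho^r)$.

### B.2 EVERY DISCLOSURE CAN BE APPROXIMATED

*Proof of Theorem 2(b).* Put $k=d-r$. The case $k=0$ is trivial, so assume $k\ge1$. Fix $m'>m$ and $\sigma>0$. Choose a $k$-disclosure $(a^\circ,F^\circ)$ under which every rule has regret at least $m'$ with probability at least $W_k(m')-\sigma$. Conditioning on the random seed extends this bound to randomized rules.

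The direction of $F^\circ$ may be too concentrated to give a valid test. We smooth it by moving the point and the flat together. Let $\Phi(z)=Oz+w$ be an independent random rigid motion. Here $O$ is Haar-uniform on a small neighborhood of the identity, and $w$ is independently uniform on a small ball. Put $a'=\Phi(a^\circ)$ and $F'=\Phi(F^\circ)$, and let $S'$ be the direction of $F'$.

Take the neighborhoods small enough that two conditions hold:

- We have $|\Phi(z)-z|\le(m'-m)/2$ on $B$.
- The law of $a'$ is within $\sigma$ of $\nu$ in total variation.

The second condition can be met because rigid motions act continuously on $L^1(\mathbb R^d)$.

A randomized rule of $F'$ is a randomized rule of $F^\circ$. Every such rule therefore satisfies
$$P\big(g(\hat u,a')\ge(m+m')/2\big)\ge W_k(m')-\sigma.\tag{10}$$

Given $(a^\circ,F^\circ)$, the subspace $S'$ has uniformly bounded density relative to the uniform law. Given also $O$, the point $a'$ has uniformly bounded Lebesgue density. Hence $(a',S')$ has joint density at most some constant $M_0$. Let $p$ be the marginal density of $a'$, and choose $p_0>0$ with $P(p(a')<p_0)\le\sigma$.

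The protocol refuses to certify if $p(a)<p_0$. Otherwise it draws $S$ from the conditional law of $S'$ given $a'=a$, and it runs the blind test with orthonormal queries. This conditional law has density at most $M_0/p_0$. For fixed $b$, the level is $O(\rho^r)=o(\alpha)$, uniformly in $a$. The protocol is therefore eventually valid.

Its run can be coupled to a blind test on $(a',S')$ so that the two agree with probability at least $1-2\sigma$. By Lemma 2(2), any fallback for the latter test is a randomized rule of $F'$. Eventually $2\eta\le(m'-m)/2$. Equations 2 and 10 and Lemma 2(1) then give success at least
$$W_k(m')-3\sigma-e^{-db^2/16}.$$
Let $b\to\infty$, $\sigma\downarrow0$, and $m'\downarrow m$. $\square$

### B.3 VALIDITY UNDER EVERY QUERY POLICY

*Proof of Proposition 1.* We take the test's randomness from labels that the policy cannot control. Partition the $k$-dimensional subspaces into polynomially many cells in $T$, each of diameter at most $1/T$ in the operator norm of projections. Fix a representative in each cell.

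The query $x=0$ returns the nondegenerate law $P_0$ in every world. Comparing pairs of such labels gives fair bits at constant expected cost. A law on $n$ points can be sampled exactly with $O(\log n)$ expected fair bits (Knuth & Yao, 1976). For a fixed integer $J$, a fixed sampler can therefore generate the cells of $J$ independent uniform subspaces from $O(J\log T)$ expected labels.

The verdict certifies exactly when all of the following hold:

1. The transcript begins with queries $x=0$, and the sampler finishes within $T/2$ of them.
2. The subsequent queries are those of the blind test, with budget $\lfloor T/2\rfloor$, for the representative of one sampled cell.
3. That test certifies.

*Validity.* Under any policy, the probability of following a prescribed query sequence and obtaining labels in a given set is at most its probability when that sequence is forced. A union bound shows that the level is at most $J$ times the level for one random representative. That representative $S$ satisfies
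$$P(\operatorname{dist}(v,S)\le h)=O((h+1/T)^r)=O(h^r)\qquad(h\ge\rho).$$
The level is therefore $O(J\rho^r)=o(\alpha)$.

*Success.* Let $q_a\le M:=M_0/p_0$ be the conditional density used in Appendix B.2. The intended policy again refuses when $p(a)<p_0$. Otherwise it privately draws a subspace $S_j$ inside each sampled cell, so that $S_1,\dots,S_J$ are independent and uniform. It picks $j$ with probability proportional to $q_a(S_j)$, choosing arbitrarily if all weights vanish. The sampler exceeds its budget with probability $o(1)$.

Compare this with an ideal experiment. There, $j$ is uniform, $S_j$ has density $q_a$, and the other subspaces are independent and uniform. The ideal list has density $J^{-1}\sum_iq_a(S_i)$ relative to the actual list. This density has mean one and variance at most $M/J$. Given the list, $j$ has the same law in both experiments. Their total variation distance is therefore at most $\sqrt{M/J}$.

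In the ideal experiment, the initial labels and all the queries are a randomized function of $S_j$. Let $o$ be the point of $a+S_j$ nearest the origin. Every test query has $|\langle x,a-o\rangle|\le1/T$. Replacing $a$ by $o$ changes the label law by at most $1/(2T)$ in relative entropy, since $\psi''\le1$.

Up to total variation $\sqrt{M/J}+o(1)$, the queries and labels are thus a randomized function of the flat used in Appendix B.2. On $C$ the verdict is constant, so it adds nothing. The success bound of that appendix holds with this extra loss. Let $J\to\infty$. $\square$

## C EXPLICIT VALUES AND FINITE-CONFIDENCE BOUNDS

### C.1 FINITELY MANY ACTIONS

*Proof of Corollary 1.* Constant fallbacks and equation 2 give the upper bound. By Theorem 2(b), it remains to show that
$$W_{\ell-1}(m')\ge\min_u\nu\{g(u,\cdot)\ge m'\}\qquad\text{for every }m'>m.$$

Let $u_0$ attain this minimum. Call the vector $(\mathbf 1\{g(u,a)\ge m'\})_u$ the *type* of $a$, and keep only types of positive probability. Consider the distributions on types under which $u_0$ has the smallest failure probability. They form a polytope, cut from a simplex by $\ell-1$ inequalities. Each vertex is therefore supported on at most $\ell$ types. The type distribution under $\nu$ lies in this polytope, so it is a mixture of vertices.

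Draw a vertex $q$ from that mixture. For each type in its support, independently draw a point from $\nu$ conditioned on that type. Choose $a$ among these points according to $q$. Then $a\sim\nu$.

Disclose an $(\ell-1)$-flat through all the points, chosen as a function of those points. Even given $q$ and the points, $u_0$ is optimal. Every rule therefore fails with probability at least $\nu\{g(u_0,\cdot)\ge m'\}$. $\square$

### C.2 THE SPHERE

*Proof of Corollary 2.* Consider any $k$-disclosure. Let $o$ be the point of $F$ nearest the origin. The advice lies on a sphere in $F$ with center $o$ and radius $R\le1$.

Put $c=\sqrt{1-m^2}$. Output $o+Rc\,\omega$, where $\omega$ is a uniform unit vector parallel to $F$. The squared error is distributed as $R^2(1+c^2-2c\omega_1)$, which is below $m^2$ when $\omega_1>c$. Thus $W_k\le p_k$ on $(0,1)$. Since $p_k$ is continuous there, Theorem 2(a) gives the upper bound.

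For the lower bound, fix a small $h_0>0$. Draw $S$ uniformly, conditioned on $\operatorname{dist}(a,S)\le h_0$, and run the blind test. For advice off the sphere, refuse to certify. The conditional density is bounded, so the test is eventually valid.

The conditioning event has the same probability for every unit $a$. Given $S$, it depends on $a$ only through its projection onto $S^\perp$. Given $F=a+S$, the advice is therefore uniform on a sphere in $F$ of radius $R\ge\sqrt{1-h_0^2}$. By Lemma 2(2), this remains true given the transcript.

Projecting the fallback's output onto $F$ only reduces its error. Write the projected output as $o+te_1$ with $t\ge0$, and write $a=o+R\omega$. The squared error is $R^2+t^2-2Rt\omega_1$. It is at least $R^2(1-\omega_1^2)$, and it is at least $R^2$ when $\omega_1\le0$.

When $m+2\eta<R$, the error is thus at least $m+2\eta$ with conditional probability at least $p_k((m+2\eta)/R)$. Apply equation 2 and Lemma 2(1). Then let $b\to\infty$ and $h_0\downarrow0$. $\square$

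### C.3 DIMENSION-FREE BOUNDS

*Proof of Theorem 3.* **Lower bound.** Use the preceding test with $k=1$, $h_0=\sqrt{\delta/2}$, and $b=3$. For a uniform line $S$ and $h\le1$,
$$G(h):=P(\operatorname{dist}(v,S)\le h)=c_d\,h^{d-1}\int_0^1\frac{t^{d-2}}{\sqrt{1-h^2t^2}}\,dt.$$
Hence $G(h)/h^{d-1}$ is nondecreasing. After conditioning on $\operatorname{dist}(a,S)\le h_0$, this probability is at most
$$\min\{1,G(h)/G(h_0)\}\le(h/h_0)^{d-1}.$$
Equation 5 bounds the level by
$$2\Big(\frac{8\rho}{\kappa\varepsilon h_0}\Big)^{d-1}\le\Big(\frac{23\rho}{\kappa\varepsilon\sqrt\delta}\Big)^{d-1}.$$

Given the line $a+S$ and the transcript, $a$ is uniform on two points at distance $2R$, where $R\ge1-\delta/2$. With conditional probability at least $1/2$, we therefore have $\Delta\ge R-2\eta\ge m$. Success is at least $(1-e^{-9/8})/2>1/3$. Thin the test if necessary.

**Upper bound.** Put $h=2\sqrt\delta\le1/2$. Let the fallback output the least-norm maximizer $\hat\theta$ of $f$ on $hB$.

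Suppose $f(a)>f(\hat\theta)$. Concavity gives $\langle\nabla\log f(\hat\theta),a-\hat\theta\rangle>0$. The gradient is nonzero, so optimality forces $|\hat\theta|=h$ and makes the gradient a positive multiple of $\hat\theta$. Thus $\langle\hat\theta,a\rangle>h^2$ and $|\hat\theta-a|^2<1-4\delta$. Equation 2 gives $\Delta<1-2\delta+\eta<m$.

Success therefore requires $f(\hat\theta)\ge f(a)$. In that case $f\ge f(a)$ on the segment from $a$ to $\hat\theta$. This segment has length at least $1/2\ge2\varepsilon$, and it ends within $h$ of the origin. It meets the set
$$Z=\{a+2\varepsilon v:\ |v|=1,\ \langle v,a\rangle\le0,\ \operatorname{dist}(v,\mathbb Ra)\le h\}.$$
Since $\rho\le\varepsilon$, every point of $Z+\rho B$ is harmful.

The set $Z$ is a 2-Lipschitz image of a $(d-1)$-dimensional ball of radius $4\varepsilon\sqrt\delta$. It is covered by at most $(1+16\varepsilon\sqrt\delta/\rho)^{d-1}$ balls of radius $\rho$. Doubling their radii covers $Z+\rho B$. Lemma 1 with $n=\Lambda=1$ bounds success by
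$$8^d\alpha\,(17\varepsilon\sqrt\delta/\rho)^{d-1}.$$
Since $8^d\le64^{d-1}$, equation 7 follows.

**Sample complexity.** The lower bound in equation 7 gives sufficiency in equation 8. For necessity, put $T_0=\lceil d^2/(\varepsilon^2\delta)\rceil$. At $T_0$, the upper bound is at most $\alpha(1088\sqrt2)^{d-1}<1/3$. Success is nondecreasing in $T$, so $T^\star>T_0$. Equation 7 therefore applies at $T^\star$, and it gives
$$1088\,\varepsilon\sqrt{\delta T^\star}/d\ge(3\alpha)^{-1/(d-1)}.\qquad\square$$

## D RESTRICTED QUERY SETS

### D.1 BLIND ASCENT

*Proof of Lemma 3.* Put $w=\hat\theta-a$, and assume $w\ne0$. Let $\mathcal X_0$ consist of the realized queries and a basis from $\mathcal X$. Consider the cone of vectors $z$ such that, for every $x\in\mathcal X_0$, the number $\langle x,z\rangle$ is zero or has the sign of $\langle x,w\rangle$.

This cone is polyhedral and contains $w$. It is pointed because $\mathcal X_0$ spans. Each extreme ray has $d-1$ independent tight constraints, so its direction lies in $V$. By Carathéodory's theorem, $w$ is a sum of at most $d$ vectors on extreme rays.

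One summand $z$ has $\langle z,w\rangle\ge|w|^2/d$, and hence $|z|\ge|w|/d$. Put $v=z/|z|$. All summands obey the same sign constraints, so $\langle x_t,z\rangle$ lies between $0$ and $\langle x_t,w\rangle$.

The ridge optimality condition is $\nabla\log L(\hat\theta)=\lambda\hat\theta$. For $0\le\tau\le|z|$, it gives
$$\frac{d}{d\tau}\log L(a+\tau v)=\lambda\langle\hat\theta,v\rangle+\sum_t\big\{\psi'(\langle x_t,\hat\theta\rangle)-\psi'(\langle x_t,a+\tau v\rangle)\big\}\langle x_t,v\rangle.$$
Every term in the sum is nonnegative because $\psi'$ is increasing. Also, $\langle\hat\theta,v\rangle\ge\langle a,v\rangle\ge-1$. Integrating in $\tau$ proves the claim. $\square$

### D.2 UPPER BOUNDS IN THEOREM 4

Use the ridge fallback. Success requires $|\hat\theta-a|\ge m\ge2d\varepsilon$, so Lemma 3 applies for all $\tau\le2\varepsilon$.

If $N$ is finite, then $L(a)\le e^{\lambda\varepsilon}\sum_{v\in V}L(a+\varepsilon v)$ on success. Each world in this sum is harmful. Integrating over $C$ bounds success by $2Ne^{\lambda\varepsilon}\alpha$. Let $\lambda\downarrow0$.

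If $\mathcal X$ is semialgebraic, so is $V$, by the Tarski–Seidenberg theorem. A bounded semialgebraic set of dimension $s$ can be covered by $O(\rho^{-s})$ balls of radius $\rho\le1$ (Yomdin & Comte, 2004). For $\rho\le\varepsilon$, take $\lambda=1$ and apply Lemma 1 with $Z=a+2\varepsilon\overline V$, $n=1$, and $\Lambda=e^{2\varepsilon}$. Success is $O(\alpha\rho^{-s})=O(\alpha T^{s/2})$. Monotonicity in $T$ covers the finitely many smaller horizons.

### D.3 LOWER BOUNDS IN THEOREM 4

Run a blind test on a line $S$ drawn independently of $a$. A ball of radius $m$ meets each parallel line in length at most $2m$. By Fubini's theorem and Lemma 2(2), every fallback satisfies
$$P(|\hat u-a|<m)\le2m\,\frac{\operatorname{vol}_{d-1}(B\cap S^\perp)}{\operatorname{vol}_d(B)}\le2m\sqrt d.$$
Before thinning, success is therefore at least
$$1-2m\sqrt d-e^{-db^2/16}.\tag{11}$$

For part (a), choose $S$ uniformly from $n\le N$ distinct blind lines, with $n$ finite. Their spanning queries admit a common $\chi>0$. For some $h>0$, every unit vector is within $h$ of at most one of these lines. By Lemma 2(3), the level is at most $1/n+o(1)$ as $T\to\infty$. Thin the test. Then let $T\to\infty$, $b\to\infty$, and $n\uparrow N$.

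If $\mathcal X$ has finitely many directions, then $N$ is finite. Conversely, extend any nonzero query to a basis from $\mathcal X$. Its line is an intersection of $d-1$ spanned hyperplanes. A finite $N$ therefore permits only finitely many directions.

For part (b), we use two standard facts (van den Dries, 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map splits into finitely many $C^1$ cells on which the map is continuous.

Select $d-1$ independent orthogonal queries for each $v\in V$, meaning queries orthogonal to $v$. This selection is continuous on some $s$-dimensional cell. Take a small closed coordinate ball in that cell, containing no antipodal pair. If $s=0$, this ball is a single point. Compactness gives a common $\chi>0$.

Draw $v$ from normalized $s$-dimensional volume on the ball, and put $S=\mathbb Rv$. If a unit vector $v'$ has $\operatorname{dist}(v',S)\le h$, then $v$ is within $\sqrt2h$ of $v'$ or $-v'$. This has probability $O(h^s)$, uniformly in $v'$.

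With $b=3$ and $\rho\le1$, equation 5 gives level $O(T^{-s/2})$, and the bound in equation 11 exceeds $1/6$. Thinning gives the claimed order. For the finitely many horizons with $\rho>1$, make no queries and certify with probability $\alpha$. Success is then at least $\alpha/2$. $\square$
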